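# A note on monotone heuristics for the prize collecting traveling salesman problem

Claude

*Autonomous unpublished manuscript*

A heuristic for the prize collecting traveling salesman problem is monotone if raising the penalty of a visited vertex never causes that vertex to be dropped. This is the property needed to run the heuristic as a truthful mechanism when the penalties are reported by customers and the edge costs are public. With a fixed root, the rounding heuristic of Bienstock, Goemans, Simchi-Levi and Williamson is monotone, and its bound of 2.5 is essentially the best we have found on record for a deterministic monotone heuristic. For edge costs that satisfy the triangle inequality, we give a deterministic polynomial time monotone heuristic with bound 1.55, with or without a depot. For the Steiner tree version we obtain the bound 2.

*Key words:* Monotone algorithms, primal-dual method, prize collecting, traveling salesman problem, truthful mechanisms, worst-case analysis.

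## 1. Introduction

Let $V$ be the vertex set of a complete undirected graph whose edge costs $c_e\ge 0$ satisfy the triangle inequality, and let each vertex $i$ carry a penalty $\pi_i\ge0$. All data are rational. The prize collecting traveling salesman problem asks for a tour through a subset of $V$ that minimizes the length of the tour plus the penalties of the omitted vertices. A tour through one vertex has length zero, and a tour through two vertices uses their edge twice. We write $Z^*$ for the optimal cost and $Z^{\rm H}$ for the cost obtained by a heuristic H.

Bienstock, Goemans, Simchi-Levi and Williamson (1993) obtained the first constant bound, 2.5. They fix a root, solve a linear program in which $y_i$ is the extent to which $i$ is visited, and visit the vertices with $y_i\ge\frac35$. This rule has a property that they do not discuss. Suppose $\pi_i$ is raised to $\pi_i'>\pi_i$, and let $y$ and $y'$ be optimal before and after the change. Adding the two optimality conditions gives $(\pi_i'-\pi_i)(y_i'-y_i)\ge0$, so a visited vertex remains visited. We call a heuristic *monotone* if raising the penalty of a visited vertex, with all other data fixed, always leaves that vertex visited.

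Monotonicity matters when $\pi_i$ is the value of a visit to customer $i$ and is known only to that customer. A deterministic rule can be combined with payments that make honest reporting a dominant strategy if and only if it is monotone (see Myerson, 1981). In this note we ask how much of the later progress on the problem can be kept under this requirement.

That progress has been considerable. The bound was lowered to 2 by Goemans and Williamson (1995), below 2 by Archer, Bateni, Hajiaghayi and Karloff (2011), to 1.915 by Goemans (2009), to 1.774 by Blauth and Nägele (2022), to 1.599 by Blauth, Klein and Nägele (2023), and to 1.556 by Li (2026). Alimi (2026) reached 1.5, and then a minute constant less. We know of no monotonicity result for these algorithms. Those with bound below 2 either compare several candidate solutions or discard vertices that have already influenced the tour, and neither operation preserves monotonicity in general.

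For truthful mechanisms, Georgiou and Swamy (2019) showed that a $\rho$-approximation relative to a suitable linear program yields the bound $\rho+1$. For tours this is again 2.5, less the minute saving of Karlin, Klein and Oveis Gharan (2023).

We present a three-step heuristic, called the Monotone Primal-Dual (MPD) heuristic. We prove that it is monotone, runs in polynomial time, and satisfies
$$Z^{\rm MPD}/Z^*\le 1.55 .$$
The first step selects the vertices of a tree. The second selects further vertices that are worth visiting while the degrees of the tree are made even. The third builds the tour.

This outline, together with Lemmas 2.3 and 2.5 below, is due to Alimi (2026). What is new is the way the vertices are selected. We extract from the primal-dual method a number, its *yield*, which never decreases when vertices are added or penalties are raised (Lemma 2.1). Each selection step keeps a minimal set of vertices that attains the full value of a function built from the yield. This makes the heuristic monotone, but it obliges us to visit every vertex that influences the value. Lemma 2.4 shows that we can afford to do so.

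## 2. Preliminaries

For a vector $b$ and a set $S$, let $b(S)=\sum_{v\in S}b_v$. For a multiset $J$ of edges, $c(J)$ is its cost, $V(J)$ is the set of its endpoints, and $d_J(S)$ is the number of its edges in the cut $\delta(S)$. We call $J$ a *$T$-join* if $T$ is its set of odd-degree vertices.

We use the growth procedure of Goemans and Williamson (1995), in the unrooted form of Johnson, Minkoff and Phillips (2000). Its input is a subgraph $H$ with vertex set $X$ and budgets $b_v\ge0$. It maintains a forest on $X$, initially without edges, and numbers $w_S$ for $S\subseteq X$, initially zero. The *reserve* of a component $C$ of the forest is
$$\sigma(C)=b(C)-2\sum_{S\subseteq C}w_S,$$
and $C$ is *active* if $\sigma(C)>0$. An edge $e$ is *tight* if $\sum_{S:e\in\delta(S)}w_S=c_e$.

If a tight edge of $H$ joins two components, one such edge is added to the forest. This takes no time, and the two reserves add up. Otherwise time advances, and $w_C$ increases at unit rate for every active component $C$. The procedure stops when there is no such edge and no active component. An execution, with any order of simultaneous merges, is a *run*. A run takes polynomial time.

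A *cluster* is a set that is a component at some moment of the run. The clusters form a laminar family, and each is spanned by a subtree of the forest. A cluster is *dead* if its reserve is zero when it is merged or when the run ends. In particular, a component that is inactive at some moment is a dead cluster. At the end of the run, forest edges are tight and
$$\sum_{S:e\in\delta(S)}w_S\le c_e\quad\text{for all edges $e$ of }H,\qquad 2\sum_S w_S=b(X).\tag{2.1}$$
For $U\subseteq X$, the *yield* is
$$\Gamma_b(H,U)=2\sum_{S\cap U\ne\emptyset}w_S .$$
We write $\Gamma_b(X,U)$ when $H$ is the complete graph on $X$.

The first lemma compares two runs, in the manner of the cross-monotonicity proofs used in cost sharing (see Gupta et al., 2007). Taking $H=H'$ and $b=b'$ in it shows that the yield does not depend on the run.

**Lemma 2.1.** *Let $H$ be a subgraph of $H'$, let $b\le b'$ on the vertices of $H$, and let $U$ be a set of vertices of $H$. Then, for any two runs, $\Gamma_b(H,U)\le\Gamma_{b'}(H',U)$.*

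**Proof.** Execute the two runs on the same clock, and use primes for the second. At each instant, perform the merges of the second run before those of the first. Let $r_v=\sum_{S\ni v}w_S$. We claim that at all times:

(i) every component $C$ of the first run lies in a component $C'$ of the second;

(ii) $\sigma'(C')\ge\sum_{C\subseteq C'}\sigma(C)$ for every component $C'$ of the second run;

(iii) $r_v\le r'_v$ for every vertex $v$ of $H$.

These statements hold initially. Suppose time advances. If $C$ is active, then by (ii) so is the component $C'$ containing it, and hence (iii) persists. In that case the left side of (ii) falls at rate 2 and the right side at rate at least 2. If $C'$ contains no active $C$, the right side is zero. Thus (ii) persists.

Merges of the second run preserve all three statements. If the first run adds the edge $\{u,v\}$, then $c_{\{u,v\}}=r_u+r_v\le r'_u+r'_v$. The second run has completed its merges, so it already has $u$ and $v$ in one component. This proves the claim.

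Now let $Q$ be the union of the components of the second run that meet $U$, and put
$$D=2\sum_{S\cap U\neq\emptyset}w_S+\sum_{C\subseteq Q}\sigma(C),\qquad D'=2\sum_{S\cap U\neq\emptyset}w'_S+\sum_{C'\subseteq Q}\sigma'(C').$$
Initially $D=b(U)\le b'(U)=D'$. While time advances, $D'$ is constant and $D$ does not increase. A merge changes these numbers only if it adds a component $C'$ to $Q$, and then by (ii) $D'$ gains at least as much as $D$. Hence $D\le D'$ at the end, when all reserves are zero. □

By (2.1) we have $\Gamma_b(U,U)=b(U)$, and so
$$\Gamma_b(X,U)\ge b(U).\tag{2.7}$$

**Lemma 2.2.** *Consider a run with forest $A$ on the vertex set $X$. It is also a run on the graph $(X,A)$. Moreover, suppose $K$ is a dead cluster and $e$ is the only edge of $A$ in $\delta(K)$. Then a run on $(X,A-e)$ is obtained by omitting the merge along $e$ and replacing each cluster $S\supsetneq K$ by $S\setminus K$.*

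**Proof.** The first assertion is immediate. For the second, $K$ brings no reserve to the merge along $e$, and no later forest edge has an end in $K$. The replacement therefore changes neither the reserve of any other component nor the time at which an edge of $A-e$ becomes tight. □

In the next lemma, part (a) is the usual bound of Goemans and Williamson. Part (b) and its proof are adapted from Lemma 5.1 of Alimi (2026).

**Lemma 2.3.** *Suppose a run on $X$ produces a spanning tree $B$. Let $j\in X$, and suppose $d_B(K)\ge2$ for every dead cluster $K$ not containing $j$.*

(a) $c(B)\le b(X)-\Gamma_b(X,\{j\})$.

(b) *If $O\subseteq X$ meets every dead cluster containing $j$, then there is $I\subseteq B$ such that all vertices of $X\setminus O$ have even degree in $B+I$, and*
$$c(B)+c(I)\le b(X)-\Gamma_b(X,\{j\})+b(X\setminus O).$$

**Proof.** Since forest edges are tight, the cost of any $I\subseteq B$ is the integral over time of $\sum_{C\text{ active}}d_I(C)$. Fix a moment at which time is advancing. Contracting the components turns $B$ into a tree, so
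$$\sum_{C\text{ active}}d_B(C)\le 2\,|\{C\text{ active}: j\notin C\}|+\sum_{C\text{ inactive},\ j\notin C}(2-d_B(C)).\tag{2.8}$$
The terms of the last sum are nonpositive. Integrating gives (a).

For (b), note that $O\neq\emptyset$, because $X$ is dead. Call an edge of $B$ *accepted* if at least one of the two components it merged was disjoint from $O$. By induction over the merges, every tree of accepted edges contains exactly one vertex of $O$. In the same way, the accepted edges between the components present at any moment form a forest on these components, in which no tree has two components that meet $O$.

For each vertex of $X\setminus O$ with odd degree in $B$, take its path of accepted edges to $O$. Let $I$ be the symmetric difference of these paths. Then $B+I$ has the required parities. At our fixed moment, the number of edges of $I$ between components is at most the number of components $C$ with $C\cap O=\emptyset$ and $d_I(C)>0$. Hence
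$$\sum_{C\text{ active}}d_I(C)\le2\,|\{C\text{ active}:C\cap O=\emptyset\}|+|\{C\text{ inactive}:C\cap O=\emptyset,\ d_I(C)=1\}|.\tag{2.9}$$
A component $C$ counted in the last term does not contain $j$, and $d_B(C)+d_I(C)$ is even. Thus $d_B(C)\ge3$, and $C$ contributes at most $-1$ to the last sum in (2.8). Adding (2.8) and (2.9) and integrating, we get
$$c(B)+c(I)\le 2\sum_{S\not\ni j}w_S+2\sum_{S\cap O=\emptyset}w_S.$$
The first term equals $b(X)-\Gamma_b(X,\{j\})$. The second is at most $b(X\setminus O)$, because the maximal clusters disjoint from $O$ are pairwise disjoint and have nonnegative reserves. □

We next bound the cost of reaching all the vertices on which a yield depends.

**Lemma 2.4.** *Let $U\subseteq X$, and suppose that $\Gamma_b(X-v,U)<\Gamma_b(X,U)$ for every $v\in X\setminus U$. Then there is a forest $A$ on $X$ that connects every vertex to $U$ and satisfies*
$$2c(A)\le 3b(X)-\Gamma_b(X,U).$$

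**Proof.** Choose an inclusionwise minimal edge set $A$ with $\Gamma_b((X,A),U)=\Gamma_b(X,U)$, and consider a run on $(X,A)$. By Lemma 2.2 and minimality, the forest of this run is $A$ itself.

A tree of $A$ disjoint from $U$ could be deleted without changing the yield. By Lemma 2.1 this would contradict the hypothesis. So every vertex is connected to $U$.

Fix a moment at which time is advancing. Let $a$ be the number of active components, and let $a_0$ be the number of these that are disjoint from $U$. Call an inactive component $K$ a *leaf* if $d_A(K)=1$. We claim that there are at most $a_0$ leaves.

Deleting the edge of $A$ that leaves a leaf $K$ decreases the yield. By Lemma 2.2, there is therefore a cluster $S_K\supsetneq K$ with $w_{S_K}>0$ such that
$$K\cap U\ne\emptyset,\qquad (S_K\setminus K)\cap U=\emptyset .$$
The cluster $S_K$ is active at a later time, so it contains a component that is active now. This component is not $K$, and is thus disjoint from $U$.

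Let $K$ and $K'$ be distinct leaves. We cannot have $S_K\subseteq S_{K'}$, since $S_{K'}\setminus K'$ would then contain $K$ and so meet $U$. By symmetry and laminarity, $S_K$ and $S_{K'}$ are disjoint. This proves the claim.

Contracting the components turns $A$ into a forest, whose degree sum is at most twice its number of nonisolated nodes. Every nonisolated inactive node other than a leaf has degree at least two. Therefore
$$\sum_{C\text{ active}}d_A(C)\le 2a+a_0 .$$
Integrating and using (2.1),
$$c(A)\le 2\sum_Sw_S+\sum_{S\cap U=\emptyset}w_S=b(X)+\tfrac12\bigl(b(X)-\Gamma_b(X,U)\bigr).\qquad\square$$

Finally we need an algorithm for joins. To keep the note self-contained, a proof is given in the Appendix.

**Lemma 2.5** (Alimi, 2026). *Consider a complete graph with rational edge lengths $\ell\ge0$ and a vertex set $T$ of even size. Let $\mathcal L$ be a laminar family of vertex sets disjoint from $T$, with rational weights $w_S\ge0$. Suppose there is a given forest of edges of length zero that induces a connected subgraph on every $S\in\mathcal L$. Then a $T$-join minimizing*
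$$\varphi(J)=\ell(J)+\sum_{S\in\mathcal L}w_S\max\{d_J(S)-2,\,0\}$$
*can be found in polynomial time, and it can be chosen to be a forest.*

## 3. Analysis of the MPD heuristic

Both selection steps use the same device. Call a function $F(Y)$ of the subsets $Y$ of a ground set $Y_0$ *regular* if it depends only on the penalties of the vertices in $Y$, and does not decrease when $Y$ is enlarged or a penalty is raised.

To *sieve* $Y_0$ by $F$, start with $Y=Y_0$ and scan the vertices in a fixed order, deleting $v$ from $Y$ whenever $F(Y-v)=F(Y)$. If $F$ is regular, the remaining set $W$ satisfies
$$F(W)=F(Y_0),\qquad F(W-v)<F(W)\quad\text{for all }v\in W.\tag{3.1}$$

Let $\lambda=\frac{31}{40}$. The heuristic is as follows. All ties are broken by fixed rules.

**Step 1.** Put $b=\lambda\pi$ and
$$F_1(Y)=\max_{j\in Y}\Gamma_b(Y,\{j\}),\qquad F_1(\emptyset)=0 .$$
Sieve $V$ by $F_1$ to obtain a set $R$. If $R=\emptyset$, visit no vertex and stop. Otherwise perform a run on $R$. Let $B$ be its forest, and let $T$ be the set of odd-degree vertices of $B$.

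**Step 2.** Put $\hat b_v=\frac13\pi_v$ for $v\notin R$, and $\hat b_v=0$ for $v\in R$. For $Y\subseteq V\setminus R$, let $\mathcal J(Y)$ be the family of $T$-joins $J$ on $R\cup Y$ in which every vertex of $V(J)$ is connected to $R$. Put
$$F_2(Y)=\max_{J\in\mathcal J(Y)}\bigl\{\Gamma_{\hat b}(R\cup Y,\;R\cup V(J))-c(J)\bigr\}.$$
Sieve $V\setminus R$ by $F_2$ to obtain a set $W$.

**Step 3.** Let $J$ attain $F_2(W)$. Let $A$ be a cheapest forest on $R\cup W$ that connects every vertex to $R\cup V(J)$. Shortcut an Euler tour of $B+J+2A$ to a tour through $R\cup W$.

By Lemma 2.1, $F_1$ is regular, and so is $F_2$ once $R$ and $T$ are fixed. Lemma 3.2 below shows that $B$ is a spanning tree of $R$. Hence $B+J+2A$ is connected and has even degrees. If $R=\emptyset$, then $F_1(V)=0$, so all penalties are zero by (2.7) and the output is optimal.

To evaluate $F_2(Y)$, perform one run on $R\cup Y$ with budgets $\hat b$. Let $\mathcal L$ be its family of clusters disjoint from $R$, and put
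$$\ell_e=c_e-\sum_{S\in\mathcal L:\,e\in\delta(S)}w_S .$$
Then $\ell\ge0$ by (2.1), and forest edges inside a member of $\mathcal L$ have length zero. For $J\in\mathcal J(Y)$ and $S\in\mathcal L$, the number $d_J(S)$ is even, and it is positive exactly when $S$ meets $V(J)$. Consequently
$$\Gamma_{\hat b}(R\cup Y,R\cup V(J))-c(J)=\Gamma_{\hat b}(R\cup Y,R)-\varphi(J).$$
A $T$-join that is a forest belongs to $\mathcal J(Y)$, since its leaves lie in $T\subseteq R$. So Lemma 2.5 provides a maximizer. The forest $A$ in Step 3 is a minimum spanning tree after $R\cup V(J)$ is contracted. Thus the heuristic runs in polynomial time.

We first prove a property stronger than monotonicity. It is a form of the loser-independence of Chekuri and Gamzu (2009).

**Lemma 3.1.** *If the MPD heuristic omits $i$ and $\pi_i$ is lowered, then the set of visited vertices does not change. In particular, the heuristic is monotone.*

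**Proof.** Consider a sieve by a regular function $F$, with result $W$ and $f=F(Y_0)$. Let $F'$ be the function obtained by lowering the penalty of a vertex outside $W$. For $W\subseteq Y\subseteq Y_0$ we have
$$f=F(W)=F'(W)\le F'(Y)\le F(Y)\le f .$$
Suppose the sieves by $F$ and $F'$ have reached the same set $Y$ and now scan $v$. If the first deletes $v$, then $W\subseteq Y-v$, so $F'(Y-v)=f$ and the second deletes $v$ too. If the first keeps $v$, then $F'(Y-v)\le F(Y-v)<f$ and the second keeps $v$ too. The two sieves therefore have the same result.

Applying this to Step 1 shows that $R$ is unchanged. The tree $B$ and the set $T$ are computed from the penalties in $R$, so they are unchanged as well. Applying it to Step 2 shows that $W$ is unchanged. □

For the cost analysis, assume $R\neq\emptyset$. Fix an optimal tour, with length $L^*$ and vertex set $O^*$. We may assume $O^*\ne\emptyset$. Put
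$$p=\pi(R\setminus O^*),\qquad z=\pi(O^*\setminus R),\qquad q=\pi(V\setminus(R\cup O^*)),$$
so that $Z^*=L^*+p+q$ and $\pi(V\setminus R)=z+q$.

**Lemma 3.2.** *The forest $B$ is a spanning tree of $R$, and*
$$c(B)\le\lambda\pi(R),\qquad c(B)\le L^*+\lambda p-\lambda z.\tag{3.2}$$
*If $O^*\cap R\ne\emptyset$, there is $I\subseteq B$ such that all odd-degree vertices of $B+I$ lie in $O^*\cap R$, and*
$$c(B)+c(I)\le L^*+2\lambda p-\lambda z.\tag{3.3}$$

**Proof.** Let the run on $R$ end at time $t$. Then $0<F_1(R)\le2t$. Take a component $C$ that is active just before time $t$.

If a cluster is formed with positive reserve, one of its two parts had positive reserve at that merge. Descending from $C$ in this way, we reach a vertex $j$ that lies in no dead cluster smaller than $C$. So $j$ is in an active component throughout the run. The part of the run inside $C$ is itself a run on $C$, and therefore
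$$F_1(C)\ge\Gamma_b(C,\{j\})=2t\ge F_1(R).$$
By (3.1), $C=R$. Thus $B$ is a spanning tree, $\Gamma_b(R,\{j\})=F_1(R)$, and $R$ is the only dead cluster containing $j$.

Suppose a dead cluster $K\not\ni j$ had $d_B(K)=1$. By Lemma 2.2, cutting off $K$ would leave the yield of $\{j\}$ unchanged. Lemma 2.1 would then give $F_1(R\setminus K)\ge F_1(R)$, contrary to (3.1). Hence Lemma 2.3 applies, and part (b) applies with $O=O^*\cap R$ whenever this set is nonempty.

It remains to bound $F_1(R)=F_1(V)$ from below. Take $k\in O^*$ and a run on $V$. The optimal tour crosses at least twice every cluster that meets $O^*$ and avoids $k$. By (2.1) and (2.7),
$$L^*\ge\Gamma_b(V,O^*)-\Gamma_b(V,\{k\})\ge\lambda\pi(O^*)-F_1(V).$$
Therefore $b(R)-F_1(R)\le L^*+\lambda p-\lambda z$. Also $b(R)-F_1(R)\le\lambda\pi(R)$ and $b(R\setminus O^*)=\lambda p$. Substituting in Lemma 2.3 gives (3.2) and (3.3). □

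**Lemma 3.3.** *We have*
$$Z^{\rm MPD}\le 2c(B)+z+q.\tag{3.4}$$
*If $O^*\cap R\neq\emptyset$ and $I$ is as in Lemma 3.2, then also*
$$Z^{\rm MPD}\le c(B)+c(I)+\tfrac12L^*+\tfrac56z+q.\tag{3.5}$$

**Proof.** Let $X=R\cup W$ and $U=R\cup V(J)$, with $J$ from Step 3. For $v\in X\setminus U$ we have $J\in\mathcal J(W-v)$, so by (3.1)
$$\Gamma_{\hat b}(X-v,U)-c(J)\le F_2(W-v)<F_2(W)=\Gamma_{\hat b}(X,U)-c(J).$$
Thus Lemma 2.4 applies. Since $3\hat b(X)=\pi(W)$, it gives $2c(A)\le\pi(W)-\Gamma_{\hat b}(X,U)$. Hence
$$\begin{aligned}Z^{\rm MPD}&\le c(B)+c(J)+2c(A)+\pi(V\setminus X)\\&\le c(B)+\pi(V\setminus R)-F_2(W)\\&=c(B)+z+q-F_2(V\setminus R).\end{aligned}\tag{3.6}$$
The tree $B$ is itself a member of $\mathcal J(V\setminus R)$. So $F_2(V\setminus R)\ge-c(B)$, which proves (3.4).

For (3.5), let $T'\subseteq O^*\cap R$ be the set of odd-degree vertices of $B+I$. Cut the optimal tour at the vertices of $T'$, and assign the resulting paths alternately to $J_1$ and $J_2$. If $T'=\emptyset$, let $J_1$ be the whole tour and let $J_2$ be empty.

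Both $I+J_1$ and $I+J_2$ belong to $\mathcal J(V\setminus R)$. Moreover $c(J_1)+c(J_2)=L^*$, and every vertex of $O^*\setminus R$ lies on $J_1$ or $J_2$. By (2.7),
$$F_2(V\setminus R)\ge\tfrac13\pi(V(J_k)\setminus R)-c(I)-c(J_k),\qquad k=1,2 .$$
Averaging gives $F_2(V\setminus R)\ge\frac16z-c(I)-\frac12L^*$. Together with (3.6), this proves (3.5). □

**Theorem 3.4.** *For edge costs satisfying the triangle inequality, the MPD heuristic is a deterministic, monotone, polynomial time algorithm with $Z^{\rm MPD}\le1.55\,Z^*$.*

**Proof.** Only the bound remains to be shown. Note that $2\lambda=1.55$.

Suppose first that $O^*\cap R\neq\emptyset$. Then
$$\begin{aligned}Z^{\rm MPD}&\le\tfrac32L^*+2\lambda p+q+(\tfrac56-\lambda)z&&\text{(from (3.5), (3.3))},\\ Z^{\rm MPD}&\le2L^*+2\lambda p+q+(1-2\lambda)z&&\text{(from (3.4), (3.2))}.\end{aligned}$$
Add these inequalities with weights $\frac9{10}$ and $\frac1{10}$. The coefficient of $z$ becomes $\frac9{10}\cdot\frac7{120}-\frac1{10}\cdot\frac{11}{20}=-\frac1{400}$. Hence
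$$Z^{\rm MPD}\le1.55L^*+1.55p+q\le1.55\,Z^*.$$

Now suppose that $O^*\cap R=\emptyset$, so that $p=\pi(R)$. By (3.2), $c(B)\le\lambda p$ and $z\le p+(L^*-c(B))/\lambda$. Then (3.4) gives
$$Z^{\rm MPD}\le \frac{L^*}{\lambda}+p+q+\Bigl(2-\frac1\lambda\Bigr)c(B)\le\frac{L^*}{\lambda}+2\lambda p+q\le1.55\,Z^*,$$
since $1/\lambda<1.55$. □

The bound is tight for this heuristic. Take two vertices at distance 1, with equal penalties slightly above $1/\lambda$. The heuristic visits both at cost 2, while the optimal cost is close to $1/\lambda$.

## 4. Extensions

*A depot.* Suppose the tour must contain a given vertex $j$. In Step 1, sieve $V-j$ by the regular function $F_1(Y)=\Gamma_b(Y+j,\{j\})$, and let $R$ be the result together with $j$. By (3.1) and Lemmas 2.1 and 2.2, every dead cluster not containing $j$ is left by at least two edges of $B$. In particular $B$ is a spanning tree. Since $j\in O^*\cap R$, Lemma 2.3 applies with $O=O^*\cap R$, and the proof of Lemma 3.2 is completed with $k=j$. The rest of Section 3 is unchanged. Thus Theorem 3.4 also holds with a depot.

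*Steiner trees.* In this version, a tree on a subset of the vertices replaces the tour. Perform Step 1 alone with $\lambda=2$, and return $B$. This rule is monotone by the proof of Lemma 3.1. If an optimal tree has cost $c^*$ and vertex set $O^*$, then $O^*$ has a tour of length at most $2c^*$. The proof of (3.2) applies to this tour and gives
$$c(B)+2\pi(V\setminus R)\le2c^*+2\pi(V\setminus O^*).$$
So the bound is 2, with or without a depot, whereas rounding the undirected cut relaxation at a fixed threshold gives 3. This rule is close to the algorithm of Goemans and Williamson. Its monotonicity may be known, although we have not found it recorded.

*Payments.* Charging each visited customer the least report at which it would still be visited turns these rules into truthful mechanisms. If the reports are integers, the charges can be found by binary search. We do not claim that they cover the cost of the tour.

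We have not reached the bound 1.5 that is available without monotonicity. In our normalization, Alimi's algorithm uses the budgets $\frac12\pi_v$ in the second step, and it prunes after choosing the join. A pruned vertex may have changed the run, and with it the choice of the join. We visit every vertex that affects the value of $F_2$, and Lemma 2.4 pays for this only with budgets $\frac13\pi_v$. Whether a polynomial time monotone heuristic can achieve 1.5 remains open.

## Appendix: A proof of Lemma 2.5

The result is Alimi's, and his proof also contracts members of $\mathcal L$ and moves a fractional join toward an integral one. A *fractional $T$-join* is a vector $x\ge0$ with $x(\delta(S))\ge1$ whenever $|S\cap T|$ is odd. Such a vector dominates a convex combination of $T$-joins (Edmonds and Johnson, 1973). Its constraints can be separated in polynomial time (Padberg and Rao, 1982).

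**Lemma A.** *In a multigraph with nonnegative rational lengths, let $x$ be a rational fractional $T$-join. Let $Q$ be a set of vertices outside $T$ such that $x(\delta(v))\le2$ for all $v\in Q$. Then a $T$-join that is no longer than $x$ and has degree at most two on $Q$ can be found in polynomial time.*

**Proof.** Choose $T$-joins $J_1,\dots,J_N$ with $\sum_kJ_k\le Nx$ so that, for this $N$, the sum of the squares of all their degrees is minimum. Suppose $J_1$ has degree at least four at some $v\in Q$. The degrees at $v$ are even and average at most two, so some join, say $J_2$, has degree zero there.

Color $J_1$ red and $J_2$ blue. At each vertex $u$, pair red edges with blue edges as far as possible. This leaves an even number $D_u$ of unpaired edges, all of one color. Following the pairs splits the edges into closed trails and trails with unpaired ends. Regard the latter as the edges of an auxiliary multigraph. Its degrees $D_u$ are even, so it has a cycle, possibly a loop, through $v$.

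Exchange the colors on the trails of this cycle. Both color classes remain $T$-joins. At each vertex $u$ of the cycle, the difference between the two degrees changes from $D_u\ge2$ to $|D_u-4|\le D_u$, with strict inequality at $v$. All other degrees are unchanged. This contradicts the choice of the joins. Hence every $J_k$ has degree at most two on $Q$, and the shortest of them is no longer than $x$.

A shortest $T$-join with these degree bounds can be found by minimum cost perfect matching. The nodes are the vertices of $T$ and two copies of each vertex of $Q$. The two copies of a vertex are joined at cost zero. Any other pair of nodes is joined at the length of a shortest path with no interior vertex in $Q$. □

**Proof of Lemma 2.5.** Let $\mathcal D\subseteq\mathcal L$ be a subfamily that contains every member of $\mathcal L$ lying inside one of its own members. Contract the maximal members of $\mathcal D$, and let $Q$ be the set of nodes that result from them. Consider the following problem in the contracted graph.

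*Problem $P(\mathcal D)$:*
$$\begin{aligned}\text{minimize}\quad&\ell(x)+\sum_{S\in\mathcal L\setminus\mathcal D}w_S\max\{x(\delta(S))-2,\,0\}\\\text{subject to}\quad&x\text{ is a fractional $T$-join},\qquad x(\delta(v))\le2\quad\forall v\in Q.\end{aligned}$$
It can be solved by the ellipsoid method. The value of $P(\emptyset)$ is a lower bound on $\varphi(J)$ for every $T$-join $J$.

Start with $\mathcal D=\emptyset$, and let $x$ be optimal for $P(\mathcal D)$. If $x(\delta(S))\le2$ for some $S\in\mathcal L\setminus\mathcal D$, add $S$ and its subsets in $\mathcal L$ to $\mathcal D$, and solve again. The optimal value does not increase, since $x$ induces a feasible solution of the new problem at no greater cost.

Otherwise the objective agrees at $x$ with the affine function
$$\psi(x)=\ell(x)+\sum_{S\in\mathcal L\setminus\mathcal D}w_S\bigl(x(\delta(S))-2\bigr),$$
whose edge coefficients are nonnegative. Lemma A gives a feasible $T$-join $\bar J$ with $\psi(\bar J)\le\psi(x)$. Move along the segment from $x$ to $\bar J$. As long as all sets in $\mathcal L\setminus\mathcal D$ have cut value at least two, the objective equals $\psi$, and so the current point is optimal. If some such set reaches cut value two, add it to $\mathcal D$ as before and solve again. If none does, $\bar J$ is optimal for $P(\mathcal D)$. This case occurs after at most $|\mathcal L|+1$ rounds.

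Finally, expand the contracted sets. Each has zero or two edges of $\bar J$ on its boundary. In the latter case, connect their inner ends by the path in the given forest. This adds no length and does not change $d_{\bar J}(S)$ for $S\in\mathcal L\setminus\mathcal D$. Every $S\in\mathcal D$ induces a subtree of the forest, so it is crossed at most twice. The resulting $T$-join $J$ therefore has $\varphi(J)$ at most the value of $P(\emptyset)$, and is optimal. Deleting cycles does not increase $\varphi$, so we may take $J$ to be a forest. □
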